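\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,url}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cNP}{\mathsf{NP}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{The Exact Approximability of Nonlinear Composite Neyman--Pearson Testing in Finite Models under Supremum False-Alarm Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a composite Neyman--Pearson test can be designed in polynomial time when its performance is nonlinear in the detection probabilities and its false-alarm probability is bounded under every null distribution. The alphabet and both hypotheses are finite and are part of the input. The level and the sample size are fixed. The criterion is any continuous, stochastically increasing functional of the law of the detection probability under a prior on the alternatives. For each criterion and level we give a curve $\Gamma$, defined through mean-preserving spreads, such that linear programming attains the value $\Gamma(\OPT)-\epsilon$, while it is $\cNP$-hard to distinguish $\OPT\ge c-\epsilon$ from $\OPT\le\Gamma(c)+\epsilon$. Hardness holds for every fixed sample size, in exponential families whose dimension depends on $\epsilon$ and the other fixed quantities but not on the input. Hence, unless $\cP=\cNP$, a criterion can be optimized to arbitrary accuracy at all levels if and only if it is risk averse. For the expected Tversky--Kahneman weight with exponent $0.69$ and levels up to $1/2$, the best approximation ratio evaluates numerically to $0.812$. For a simple null, one observation and levels below $1/2$, we rule out an approximation scheme for this weight under the same hypothesis, without determining the exact ratio.
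\end{abstract}

\begin{IEEEkeywords}
Composite hypotheses, Neyman--Pearson detection, prospect theory, stochastic dominance, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A test against a composite alternative has a different detection probability at each alternative, and usually no test is best at all of them \cite{LR}. The designer must therefore combine these probabilities into one number. The classical choices are their average under a prior and their minimum. In a finite model both give linear programs, and there are effective numerical methods for many infinite models as well \cite{EMW,GJN,KMS}.

Other natural criteria are not concave. A human decision maker may perceive a probability through an inverse-S-shaped weight \cite{TK,GV}. The probability that two independent replications both detect an effect is the square of the power. Motivated by the first example, Song, Dulek and Gezici \cite{SDG} maximize the prior expectation of a nonlinear function $g$ of the power. They treat a simple null, an integrated false-alarm constraint and a supremum false-alarm constraint. In each case an optimal rule thresholds a weighted likelihood ratio, with weights that depend on the unknown optimal rule \cite[Theorems 5, 8 and 10]{SDG}. For an interval null in a one-parameter exponential family, this condition leaves only two thresholds to be found \cite[Theorem 11]{SDG}. In general it does not say how to find a good rule, or how good a rule one can expect to find.

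The optimization literature offers partial answers. A separable objective can be replaced by its concave envelope, with a bounded loss \cite{UB}. Second-order stochastic dominance constraints are linear \cite{DR} and serve as relaxations of first-order ones \cite{NRR}. Nonconvex quadratic programs are hard to approximate \cite{BR}. These results do not tell us whether a better algorithm could improve on such relaxations for a given criterion. Exact thresholds for whole classes of objectives are known for concave coverage problems \cite{Feige,BFF} and, under the Unique Games Conjecture, for constraint satisfaction \cite{Rag,OW}. We know of no such result for nonlinear detection criteria.

This paper settles the question for finite models under the supremum constraint, assuming only $\cP\ne\cNP$. In brief, an efficient algorithm can match the optimal distribution of the detection probability in the sense of second-order stochastic dominance, and it can mix the resulting rule with the constant rule. In the worst case it can do no more. The contributions are the following.

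\begin{enumerate}
\item In Section \ref{sec:structure}, we attach a curve $\Gamma$ to each continuous increasing criterion and each level. A polynomial-time algorithm attains $\Gamma(\OPT)-\epsilon$ under any of the three false-alarm constraints (Theorem \ref{thm:alg}).

\item In Section \ref{sec:sup}, we prove the main result: under the supremum constraint, improving on $\Gamma$ is $\cNP$-hard (Theorems \ref{thm:profile} and \ref{thm:curve}). This holds for every fixed sample size, in exponential families of large but fixed dimension. It follows that the criteria that can be approximated arbitrarily well at all levels are exactly the risk-averse ones (Corollary \ref{cor:dichotomy}). We also obtain the optimal ratios for the examples in \cite{SDG} (Corollary \ref{cor:ratio}).

\item In Section \ref{subsec:time}, we give a nearly optimal design in time exponential in an effective number of alternatives. Under the randomized exponential time hypothesis, nearly this much time is needed to improve on $\Gamma$ at all (Theorem \ref{thm:time}).

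\item In Section \ref{sec:simple}, we turn to a simple null with one observation. For inverse-S weights and levels below $1/2$ there is still no approximation scheme. However, an example shows that $\Gamma$ can be exceeded in this setting (Theorem \ref{thm:simple}). We do not determine the exact curve there.
\end{enumerate}

\section{Problem Formulation}\label{sec:formulation}

A \emph{model} consists of a finite alphabet $\bY$, disjoint finite non-empty sets $\Theta_0$ and $\Theta_1$, a probability mass function $f_\theta$ on $\bY$ for each $\theta\in\Theta_0\cup\Theta_1$, and a rational prior $\Lambda_1$ on $\Theta_1$. It is \emph{tabulated} if the $f_\theta$ are given as lists of rational numbers. It is an \emph{exponential family model of dimension $d$} if
\begin{equation}\label{eq:expfam}
f_\theta(y)=c(\theta)\exp\big(\theta_1y+\theta_2y^2+\dots+\theta_dy^d\big),\qquad y\in\bY=\{1,\dots,M\},
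\end{equation}
where $M$ is given in unary and $\Theta_0,\Theta_1\subset\bZ^d$ are given as lists.

Fix a sample size $n\ge1$ and a rational level $\alpha\in(0,1)$. A decision rule is a function $\delta:\bY^n\to[0,1]$. Its power is $p(\theta;\delta)=\Exp_\theta[\delta(Y_1,\dots,Y_n)]$, where the $Y_i$ are independent with mass function $f_\theta$. The \emph{profile} $\pi_\delta$ of $\delta$ is the law of $p(\theta;\delta)$ when $\theta$ has law $\Lambda_1$.

Let $\cM$ be the set of probability measures on $[0,1]$, and let $\be_t$ be the point mass at $t$. For $\pi,\pi'\in\cM$, put
\[
W(\pi,\pi')=\min\Exp|U-U'|,\qquad D(\pi,\pi')=\min\Exp(U-U')_+ ,
\]
where the minima are over couplings of $U\sim\pi$ and $U'\sim\pi'$. The space $(\cM,W)$ is compact. The one-sided distance $D$ satisfies the triangle inequality, and $D\le W$.

\begin{definition}
A \emph{criterion} is a continuous function $G:\cM\to\bR$ that is nondecreasing in the usual stochastic order.
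\end{definition}

The increasing objectives of \cite{SDG} are the \emph{expected weights} $G(\pi)=\int g\,d\pi$, with $g$ continuous and nondecreasing. The definition also covers the rank-dependent criteria $\int_0^1\omega(\pi((t,1]))\,dg(t)$ of cumulative prospect theory, with $\omega$ continuous and nondecreasing. We study the problem
\begin{equation}\label{eq:problem}
\OPT=\max_\delta\ G(\pi_\delta)\qquad\text{subject to}\qquad\max_{\theta\in\Theta_0}p(\theta;\delta)\le\alpha .
\end{equation}
A rule that meets the constraint is \emph{feasible}, and $G(\pi_\delta)$ is its \emph{value}. The null is \emph{simple} if $|\Theta_0|=1$. The \emph{integrated} constraint replaces the maximum over $\Theta_0$ by a given rational average.

The model is the input, while $G$, $\alpha$, $n$ and the accuracy $\epsilon$ are fixed. An \emph{approximation scheme} exists if, for every $\epsilon>0$, some polynomial-time algorithm returns a feasible rule of value at least $\OPT-\epsilon$. We say that it is \emph{$\cNP$-hard to distinguish} (Y) from (N) if a polynomial-time map sends satisfiable 3SAT formulas to models with property (Y) and unsatisfiable ones to models with property (N). Such a statement has content when the two properties exclude each other.

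Let $w$ be the modulus of continuity of $G$. Considering the law of $\min\{U,U'\}$ gives
\begin{equation}\label{eq:modulus}
G(\pi)\le G(\pi')+w\big(D(\pi,\pi')\big).
\end{equation}

\begin{remark}\label{rem:round}
If a rule has false-alarm probability at most $\alpha+\tau$, then multiplying it by $\alpha/(\alpha+\tau)$ makes it feasible and changes each power by at most $\tau/\alpha$. Thus irrational probabilities, such as those in \eqref{eq:expfam}, may be rounded at an arbitrarily small cost in value. Also, by compactness, $G$ can be evaluated to any fixed accuracy from a finite table.
\end{remark}

\section{Structural Results}\label{sec:structure}

Write $\mu\preceq\nu$ if $\nu$ is a \emph{mean-preserving spread} of $\mu$, that is, if there are $T\sim\mu$ and $U\sim\nu$ with $\Exp[U\mid T]=T$. As in \cite{RS}, $G$ is \emph{risk averse} if $\mu\preceq\nu$ implies $G(\mu)\ge G(\nu)$.

For $s\in[0,1]$, let $\mu^{(s)}$ be the law of $(1-s)T+s\alpha$, where $T\sim\mu$. If $\delta$ is feasible and has profile $\mu$, then $(1-s)\delta+s\alpha$ is feasible and has profile $\mu^{(s)}$. Define
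\[
\widehat G(\mu)=\max_{\nu\in\cM:\ \mu\preceq\nu}G(\nu),\qquad G_\alpha(\mu)=\max_{0\le s\le1}G(\mu^{(s)}),
\]
and, for $c\le G(\be_1)$,
\begin{equation}\label{eq:curve}
\Gamma(c)=\min\big\{G_\alpha(\mu):\ \mu\in\cM,\ \widehat G(\mu)\ge c\big\}.
\end{equation}
The extrema are attained because $\cM$ is compact and the relation $\preceq$ is closed. The function $\Gamma$ is nondecreasing, and it depends only on $G$ and $\alpha$.

\begin{theorem}\label{thm:alg}
Fix a criterion $G$, a level $\alpha$, a sample size $n$ and $\epsilon>0$. There is a polynomial-time algorithm that returns a feasible rule of value at least $\Gamma(\OPT)-\epsilon$. The same holds under the integrated constraint.
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\begin{remark}
The algorithm guesses finitely many lower partial moments of the optimal profile and imposes them as linear constraints. These are the dominance constraints of \cite{DR}, and a similar enumeration is used for symmetric norms in \cite{CS}. The main point of this paper is that so simple a procedure cannot be improved.
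\end{remark}

\section{Composite Null and Alternative: Supremum False-Alarm Control}\label{sec:sup}

The basic hardness result does not involve a criterion. It says that a mean-preserving spread of the detection probability can be hidden in a model.

\begin{theorem}\label{thm:profile}
Fix $\alpha$, $n$, $\epsilon>0$ and $\mu\preceq\nu$ in $\cM$. It is $\cNP$-hard to distinguish the following two cases.
\begin{enumerate}
\item[\textup{(Y)}] Some feasible rule $\delta$ has $D(\nu,\pi_\delta)\le\epsilon$.
\item[\textup{(N)}] Every feasible rule $\delta$ has $D(\pi_\delta,\mu^{(s)})\le\epsilon$ for some $s\in[0,1]$.
\end{enumerate}
This holds for tabulated models. It also holds for exponential family models of a dimension $d$ that depends only on $\alpha,n,\epsilon,\mu,\nu$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\begin{remark}
The proof starts from Label Cover and encodes each label by a random vector of detection probabilities. A single label produces the profile $\nu$, while a diffuse mixture of labels produces approximately $\mu$. The null distributions are the defining inequalities of the polytopes generated by locally consistent labels. The encoding is a form of the biased long code \cite{DS}. Decoding from first-order correlations appears in \cite{GRSW}, and testing many neighbors at once goes back to \cite{Feige}. A second step uses secret sharing to make $n$ observations act as one.
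\end{remark}

Theorem \ref{thm:profile} shows that the guarantee in Theorem \ref{thm:alg} is optimal.

\begin{theorem}\label{thm:curve}
Fix $G$, $\alpha$, $n$, $c\le G(\be_1)$ and $\epsilon>0$. The following hold for tabulated models, and for exponential family models of some dimension that depends only on these quantities.
\begin{enumerate}[label=\roman*)]
\item It is $\cNP$-hard to distinguish $\OPT\ge c-\epsilon$ from $\OPT\le\Gamma(c)+\epsilon$.
\item Suppose that $\cP\ne\cNP$, that $c<G(\be_1)$, and that $\Gamma$ is continuous at $c$. Then no polynomial-time algorithm returns a feasible rule of value at least $\Gamma(c)+\epsilon$ on every model with $\OPT\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

Since $\Gamma$ is monotone, the continuity condition excludes at most countably many values of $c$.

\begin{corollary}\label{cor:dichotomy}
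Suppose that $\cP\ne\cNP$, fix $n$, and consider problem \eqref{eq:problem} for tabulated models.
\begin{enumerate}[label=\roman*)]
\item An approximation scheme exists at level $\alpha$ if and only if $\widehat G\le G_\alpha$ on $\cM$.
\item Approximation schemes exist at all levels if and only if $G$ is risk averse.
\item Let $G(\pi)=\int g\,d\pi$, where $g$ is continuous on $[0,1]$ and has a continuous positive derivative on $(0,1)$. At any given level, an approximation scheme exists if and only if $g$ is concave.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

The hypotheses on $g$ in part iii) are Assumptions 2 and 3 of \cite{SDG}.

\subsection{Expected Weights}

An algorithm has \emph{ratio} $r$ if it always returns a feasible rule of value at least $r\cdot\OPT$. Let $\hat g$ be the least concave majorant of $g$ on $[0,1]$.

\begin{corollary}\label{cor:ratio}
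Let $G(\pi)=\int g\,d\pi$, where $g$ is continuous and nondecreasing, $g(0)=0$, $g(1)=1$ and $g>0$ on $(0,1]$. Then $\widehat G(\mu)=\int\hat g\,d\mu$. Put
\[
\rho=\inf_{\mu\ne\be_0}\frac{G_\alpha(\mu)}{\int\hat g\,d\mu}.
\]
For problem \eqref{eq:problem} with tabulated models and any fixed $n$, every ratio below $\rho$ is attained in polynomial time. No ratio above $\rho$ is, unless $\cP=\cNP$. Moreover:
\begin{enumerate}[label=\roman*)]
\item If $g/\hat g$ attains its infimum over $(0,1]$ at a point $t^*\ge\alpha$, then $\rho=g(t^*)/\hat g(t^*)$.
\item If $g$ is convex, then $\Gamma(c)=g(\max\{c,\alpha\})$, and every feasible rule of maximum average power has value at least $\Gamma(\OPT)$. For $g(t)=t^\kappa$ with $\kappa\ge1$, we have $\rho=\alpha^{\kappa-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\begin{remark}
For expected weights, no enumeration is needed. Maximize the concave objective $\int\hat g\,d\pi_\delta$ over feasible rules. The resulting profile has $\widehat G(\pi_\delta)\ge\OPT$, so its best mixture with the constant rule attains $\Gamma(\OPT)$. For convex $g$, the classical rule that ignores $g$ already has the best possible worst-case guarantee.
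\end{remark}

\subsection{Numerical Example}

The weight of Tversky and Kahneman \cite{TK} is
\[
\omega_v(t)=\frac{t^v}{\big(t^v+(1-t)^v\big)^{1/v}} .
\]
Their estimates are $v=0.61$ for gains and $v=0.69$ for losses, and the second value is used in \cite{SDG}. For both values, $\hat\omega_v$ follows $\omega_v$ up to a point $a$ and then runs straight to $(1,1)$. Table \ref{tab} lists numerical values of the quantities in Corollary \ref{cor:ratio}. They apply to all levels $\alpha\le t^*$. In contrast, for the replication probability $g(t)=t^2$ at level $0.05$, the optimal ratio is exactly $0.05$.

\begin{table}[t]
\centering
\caption{Optimal approximation ratios for $g=\omega_v$ (rounded).}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$v$ & $a$ & slope of the straight part & $t^*$ & $\rho$\\\hline
0.61 & 0.10 & 0.904 & 0.71 & 0.732\\\hline
0.69 & 0.13 & 0.921 & 0.70 & 0.812\\\hline
\end{tabular}
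\end{table}

\subsection{The Time Needed to Exceed the Curve}\label{subsec:time}

In this subsection $n=1$ and the model is tabulated. Let $\bar f=\sum_\theta\Lambda_1(\theta)f_\theta$, and define
\[
K=\sum_{\theta\in\Theta_1}\Lambda_1(\theta)\sum_{y:\ \bar f(y)>0}\frac{f_\theta(y)^2}{\bar f(y)} .
\]
This is an effective number of distinguishable alternatives. We have $1\le K\le|\Theta_1|$, where the upper bound follows from $\Lambda_1(\theta)f_\theta\le\bar f$.

\begin{theorem}\label{thm:time}
Fix $G$, $\alpha$ and $\epsilon>0$.
\begin{enumerate}[label=\roman*)]
\item A randomized algorithm returns, with probability at least $2/3$, a feasible rule of value at least $\OPT-\epsilon$. Its running time is $2^{O(K)}$ times a polynomial in the input size.
\item Suppose that 3SAT with $N$ clauses has no randomized algorithm with running time $2^{o(N)}$ \cite{IPZ}. Let $\Gamma(c)+\epsilon<c-\epsilon$ and $\zeta\in(0,1)$. Then no randomized algorithm distinguishes $\OPT\ge c-\epsilon$ from $\OPT\le\Gamma(c)+\epsilon$ in time $2^{K^{1-\zeta}}$ times a polynomial.
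\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:time}.
\end{proof}

\subsection{Discussion}

The models \eqref{eq:expfam} have full support, so the threshold description in \cite[Theorem 10]{SDG} applies to them. For the non-concave weights in Corollary \ref{cor:dichotomy} iii), that description cannot be turned into an efficient, nearly optimal design in every fixed dimension, unless $\cP=\cNP$. No other efficiently searchable class of rules can do this either.

These are worst-case statements. The dimension produced by the proof is very large, and the null is a finite set that is not convex in the natural parameter. We make no hardness claim for a particular family such as the Gaussian location model, or for a sample size that grows with the input.

\section{Simple Null and Integrated False-Alarm Control}\label{sec:simple}

In this section $n=1$ and the model is tabulated. The integrated constraint is then equivalent to a simple null, obtained by averaging the null distributions. We use the following condition on the weight.

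\begin{assumption}\label{ass:S}
The function $g$ is continuous and nondecreasing. There are an affine function $\ell\ge g$ with positive slope and points $0<a_0<a<1$ such that the zeros of $\ell-g$ in $[a_0,1]$ are exactly $a$ and $1$.
\end{assumption}

This holds for $\omega_v$ with $1/2\le v<1$. To see it, put $x=t/(1-t)$. The derivative of $\omega_v$ has the sign of $v+x-(1-v)x^v$, which is positive. The quotient $(1-\omega_v(t))/(1-t)$ equals $1$ at $t=0$, is less than $1$ for small $t>0$, and tends to infinity as $t\to1$. It is analytic on $(0,1)$, so its minimizers are isolated. Take $a$ to be the largest of them, and let $\ell$ pass through $(a,\omega_v(a))$ and $(1,1)$.

\begin{theorem}\label{thm:simple}
Consider problem \eqref{eq:problem} with a simple null and $n=1$.
\begin{enumerate}[label=\roman*)]
\item If $G(\pi)=\int g\,d\pi$, Assumption \ref{ass:S} holds and $\alpha<1/2$, then no approximation scheme exists unless $\cP=\cNP$.
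\item If $G(\pi)=\int t^2\,\pi(dt)$ and $\alpha=1/2$, then a randomized polynomial-time algorithm attains the ratio $0.53$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:simple}.
\end{proof}

\begin{remark}
For the criterion in part ii), the optimal ratio under the supremum constraint is $1/2$. Thus the two constraints lead to optimal rules of the same form \cite[Theorems 8 and 10]{SDG}, yet a ratio that is $\cNP$-hard under one is efficiently attainable under the other.
\end{remark}

\section{Conclusion}

For finite models with a fixed sample size and a supremum false-alarm constraint, the curve \eqref{eq:curve} gives the performance that can be guaranteed in polynomial time, unless $\cP=\cNP$. The result covers every continuous increasing criterion, and it identifies risk aversion as the condition for nearly optimal design at all levels. The exact curve for a simple null remains open, as does the approximability of the problem in exponential families of small dimension.

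\appendices

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

For $\pi\in\cM$, let $C_\pi(\tau)=\int(\tau-t)_+\,\pi(dt)$. This function is nondecreasing and $1$-Lipschitz, and $C_\pi(0)=0$. We use Strassen's theorem \cite{Strassen}, \cite[Theorem 4.A.5]{SS} in the following form. If $C_\pi\le C_\nu$ on $[0,1]$, then there are $T\sim\pi$ and $U\sim\nu$ with $\Exp[U\mid T]\le T$.

Fix a large integer $m$. For each $b\in\{0,1/m,\dots,1\}^m$, the algorithm looks for a feasible rule $\delta$ with
\[
C_{\pi_\delta}(j/m)\le b_j,\qquad j=1,\dots,m .
\]
This is a linear program of polynomial size, after we introduce a variable bounding each $(j/m-p(\theta;\delta))_+$. Whenever it has a solution $\delta$, the rules $(1-s)\delta+s\alpha$ with $s\in\{0,1/m,\dots,1\}$ become candidates. The algorithm evaluates each candidate to within $\epsilon/4$ and returns the best.

Let $\nu$ be an optimal profile, and take $b_j=\lceil mC_\nu(j/m)\rceil/m$. The program for this $b$ is solvable. If $\mu$ is the profile of the solution found, then $C_\mu\le C_\nu+2/m$ on $[0,1]$.

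Let $\tau_0$ be the largest $\tau\in[0,1]$ with $C_\mu(\tau)\le2/m$. Let $T\sim\mu$ and $T'=\max\{T,\tau_0\}$. Then $\Exp[T'-T]=C_\mu(\tau_0)\le2/m$, and for $\tau\in[0,1]$,
\[
\Exp(\tau-T')_+=\big(C_\mu(\tau)-2/m\big)_+\le C_\nu(\tau).
\]
By Strassen's theorem, we can adjoin $U\sim\nu$ so that $T'':=\Exp[U\mid T']\le T'$. The law $\tilde\mu$ of $T''$ satisfies $\tilde\mu\preceq\nu$. Hence $G_\alpha(\tilde\mu)\ge\Gamma(\OPT)$. Also, $D(\tilde\mu,\mu)\le2/m$.

Choose $s$ attaining $G_\alpha(\tilde\mu)$, and a grid point $s'$ with $|s-s'|\le1/m$. Then $D(\tilde\mu^{(s)},\mu^{(s')})\le3/m$. By \eqref{eq:modulus}, some candidate has value at least $\Gamma(\OPT)-w(3/m)$. It suffices to choose $m$ with $w(3/m)\le\epsilon/2$.

The argument used only that the false-alarm constraints are linear and admit the constant rule $\alpha$. It therefore covers the integrated constraint. \hfill$\square$

\section{Proof of Theorem \ref{thm:profile}}\label{app:hard}

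A \emph{Label Cover instance} is a bipartite multigraph with left vertex set $A$, right vertex set $B$ and edge set $\mathcal E$, together with a map $\phi_e:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\phi_e$ sends the label of its left end to the label of its right end. The following result is due to \cite{ALMSS,Raz}, and the size bound is due to \cite{MR}.

\begin{lemma}\label{lem:LC}
For every $\eta>0$ there are constants $R,R'$ and a polynomial-time map from 3SAT formulas with $N$ clauses to Label Cover instances of size $N^{1+o(1)}$ with the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\eta$ of the edges.
\end{lemma}

We first treat one observation.

\begin{lemma}\label{lem:one}
For $n=1$, it is $\cNP$-hard to distinguish the cases \textup{(Y)} and \textup{(N)} of Theorem \ref{thm:profile} on tabulated models of the following kind. Every alternative is a point mass, every null distribution has at most $C$ atoms for a constant $C$, and $|\Theta_1|\le N^{1+o(1)}$, where $N$ is the number of clauses.
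\end{lemma}

\begin{proof}
\emph{Step 1: discretization.} Take $T\sim\mu$ and $U\sim\nu$ with $\Exp[U\mid T]=T$. For a large integer $m$, put $J=\lfloor mT\rfloor$ and $U'=\lfloor mU\rfloor/m$. Then $|U'-U|\le1/m$ and $|\Exp[U'\mid J]-T|\le2/m$. We may also perturb the joint law of $(J,U')$ slightly, keeping its support, to make it rational.

It therefore suffices to prove the lemma with $\epsilon/2$ in place of $\epsilon$ in the following case. The pair $(J,U)$ takes finitely many rational values with rational probabilities, $\nu$ is the law of $U$, and $\mu$ is the law of $T=\Exp[U\mid J]$.

Let $\gamma\le\epsilon/8$ be the reciprocal of a positive integer. Put
\[
k=2\gamma^{-3},\qquad \eta=\tfrac12k^{-5},\qquad \mathcal I=\{0,\gamma,2\gamma,\dots,1\},
\]
and take a Label Cover instance from Lemma \ref{lem:LC} with this $\eta$.

\emph{Step 2: the alternatives.} Let $\Xi$ be the finite probability space of the vector $(J,H_1,\dots,H_R)$. Here, given $J$, the $H_a$ are independent, and each has the conditional law of $U$. We regard $T$, the $H_a$, and $T^{(s)}:=(1-s)T+s\alpha$ as functions on $\Xi$. Each $H_a$ has law $\nu$. The functions $H_a-T$ are pairwise orthogonal in $L^2(\Xi)$ and are bounded by $1$ in absolute value.

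The alphabet is $\bY=(A\times\Xi)\cup\{\star\}$. The alternatives are the point masses at the pairs $(u,\xi)\in A\times\Xi$. Under the prior, $u$ is the left end of a uniformly random edge, and $\xi$ is drawn independently from $\Xi$. For a rule $\delta$, write $\delta_u(\xi)=\delta(u,\xi)$. This is also the power at $(u,\xi)$.

\emph{Step 3: the null distributions.} A \emph{frame} is an array of edges $(e_{ij})_{i,j\le k}$, with repetitions allowed, in which the edges of each row have a common right end. Let $u_{ij}$ be the left end of $e_{ij}$. A \emph{local labeling} of the frame is an array $\mathbf a=(a_{ij})$ of left labels such that, in each row $i$, the value $\phi_{e_{ij}}(a_{ij})$ does not depend on $j$.

In $(\bR^\Xi)^{k\times k}$, take the convex hull of the constant vector $\alpha$ and the vectors $(H_{a_{ij}})_{i,j}$, where $\mathbf a$ ranges over the local labelings. Let $Q$ be the set of vectors that lie coordinatewise below some point of this hull. Then $Q$ is a rational polyhedron that is closed under decreasing coordinates. It is therefore defined by finitely many inequalities $\langle f,x\rangle\le b$, in which $f$ is a rational probability vector and $b$ is rational. Each has $b\ge\alpha$, because $Q$ contains the constant vector $\alpha$.

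For every frame and every such inequality, we create a null distribution. It puts mass $(\alpha/b)f_{ij}(\xi)$ on $(u_{ij},\xi)$, adding masses when vertices repeat, and it puts the remaining mass on $\star$. It has at most $C=k^2|\Xi|+1$ atoms. By construction, every feasible rule satisfies
\begin{equation}\label{eq:inQ}
(\delta_{u_{ij}})_{i,j}\in Q\quad\text{for every frame}.
\end{equation}
Conversely, a rule that satisfies \eqref{eq:inQ} and has $\delta(\star)=0$ is feasible.

The polyhedron $Q$ depends only on the $k^2$ maps $\phi_{e_{ij}}$, so it comes from a fixed finite list. There are at most $|\mathcal E|^{k^2}$ frames. Thus the model is built in polynomial time, and $|\Theta_1|=|A||\Xi|\le N^{1+o(1)}$.

\emph{Step 4: satisfiable formulas.} Let $(a_u)$ be the left labels of a labeling that satisfies every edge. Put $\delta_u=H_{a_u}$ and $\delta(\star)=0$. Then \eqref{eq:inQ} holds and $\pi_\delta=\nu$, which gives (Y).

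\emph{Step 5: decoding.} Now suppose that the formula is unsatisfiable, and let $\delta$ be feasible. For $u\in A$ and $s\in\mathcal I$, define
\[
S_{u,s}=\{\xi:\delta_u(\xi)>T^{(s)}(\xi)\},\qquad X_u(s)=\Exp\big(\delta_u-T^{(s)}\big)_+ .
\]
Let $L_u$ be the set of labels $a$ such that $\Exp[(H_a-T)\mathbf 1_{S_{u,s}}]>\gamma$ for some $s\in\mathcal I$. By Bessel's inequality, each $s$ contributes at most $\gamma^{-2}$ labels. Since $|\mathcal I|\le2/\gamma$, we have $|L_u|\le k$.

Two edges $e,e'$ with a common right end and with left ends $u,u'$ \emph{collide} if $\phi_e(L_u)\cap\phi_{e'}(L_{u'})\ne\emptyset$. Choose a right vertex with probability proportional to its degree, and then choose two of its edges uniformly and independently. Let $p_c$ be the probability that they collide.

Consider the following random labeling. Each left vertex $u$ takes a uniform label from $L_u$. Each right vertex independently chooses one of its edges $e'$ and a uniform $a'\in L_{u'}$, and takes the label $\phi_{e'}(a')$. Arbitrary labels are used when a list is empty. The expected fraction of satisfied edges is at least $p_c/k^2$. Hence $p_c\le k^2\eta$.

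\emph{Step 6: a representative frame.} Draw a frame with independent rows. In each row, choose a right vertex with probability proportional to its degree, and then $k$ of its edges uniformly and independently. The probability that two positions in some row collide is at most $k^3p_c\le1/2$.

Let $\bar X(s)$ be the mean of $X_u(s)$ under the prior. The $k$ row averages of $X_{u_{ij}}(s)$ are independent, lie in $[0,1]$, and have mean $\bar X(s)$. By Chebyshev's inequality and a union bound, the inequalities
\begin{equation}\label{eq:typical}
\bar X(s)\le\gamma+\frac1{k^2}\sum_{i,j}X_{u_{ij}}(s),\qquad s\in\mathcal I,
\end{equation}
all hold except with probability at most $|\mathcal I|/(4k\gamma^2)\le1/4$. We may therefore fix a frame that has no collision within any row and satisfies \eqref{eq:typical}.

\emph{Step 7: conclusion.} By \eqref{eq:inQ}, there are nonnegative weights $s_0$ and $x_{\mathbf a}$, with total sum $1$, such that for all $i,j$,
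\[
\delta_{u_{ij}}\le s_0\alpha+\sum_{\mathbf a}x_{\mathbf a}H_{a_{ij}}
=T^{(s_0)}+\sum_{\mathbf a}x_{\mathbf a}(H_{a_{ij}}-T).
\]
Choose $s\in\mathcal I$ with $|s-s_0|\le\gamma$. Subtract $T^{(s)}$ and integrate over $S_{u_{ij},s}$. The definition of the lists gives
\[
X_{u_{ij}}(s)\le2\gamma+\sum_{\mathbf a}x_{\mathbf a}\mathbf 1\{a_{ij}\in L_{u_{ij}}\}.
\]
For a given local labeling and a given row $i$, at most one $j$ has $a_{ij}\in L_{u_{ij}}$, since two such positions would collide. Averaging over $i,j$ and using \eqref{eq:typical}, we obtain
\[
\bar X(s)\le3\gamma+1/k\le4\gamma .
\]
Under the prior, $T^{(s)}(\xi)$ has law $\mu^{(s)}$. Hence $D(\pi_\delta,\mu^{(s)})\le\bar X(s)\le\epsilon/2$, which gives (N).
\end{proof}

The next lemma transfers these models to $n$ observations and to exponential families. It uses the additive form of secret sharing; see \cite{Shamir} for the general idea.

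\begin{lemma}\label{lem:lift}
Fix $n$, $C$ and $\tau\in(0,1)$. Consider a tabulated model with one observation, in which the alternatives are point masses and each null distribution has at most $C$ atoms. In polynomial time one can construct a model with $n$ observations with the following property. For each feasible rule in either model, the other model has a feasible rule whose profile is within $W$-distance $6\tau/\alpha$. The new model can be taken to be tabulated, or to be an exponential family model of dimension $d=d(n,C,\tau)$.
\end{lemma}

\begin{proof}
\emph{Step 1: words and colors.} Identify the old alphabet with a cyclic group $Z$, and call its elements \emph{colors}. Let $q$ be a multiple of $n$ with $q\ge\max\{n^2/\tau^2,C/\tau\}$. Let $\mathcal S$ be the set of $n$-element subsets of $\{1,\dots,q\}$, so that $|\mathcal S|\ge q$.

A \emph{letter} of the new alphabet is a pair $(i,\sigma)$. Here $i\le q$ is its index, and $\sigma$ assigns a share $\sigma(S)\in Z$ to every $S\in\mathcal S$ that contains $i$. A \emph{word} is a tuple $\mathbf y=(y_1,\dots,y_q)$ with $y_i=(i,\sigma_i)$. Its color on $S$ is $\sum_{i\in S}\sigma_i(S)$, which depends only on $\mathbf y_S=(y_i)_{i\in S}$. The numbers of letters and words are polynomial in $|Z|$.

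Fix a coloring $\chi:\mathcal S\to Z$, and draw a word uniformly among those with these colors. The share vectors $(\sigma_i(S))_{i\in S}$ are then independent for different $S$, and each is uniform subject to its sum. Every proper subvector of a share vector is uniform. Consequently,
\begin{equation}\label{eq:secret}
\text{the law of $\mathbf y_S$ depends on $\chi$ only through $\chi(S)$.}
\end{equation}

\emph{Step 2: the new model.} The parameters are words, and a word has the uniform distribution on its $q$ letters. To draw an alternative, draw a color $z$ from the old prior, and then draw a uniform word whose colors all equal $z$.

Round each old null distribution $f$ to a distribution $\tilde f$ whose masses are multiples of $1/|\mathcal S|$. This can be done within total variation distance $C/|\mathcal S|\le\tau$. The new null consists of all words whose color frequencies equal one of the $\tilde f$. A word that occurs under both hypotheses is listed as two parameters. This defines the tabulated model.

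For the exponential family model, number the letters $1,\dots,M$. Replace the uniform distribution of $\mathbf y$ by the distribution proportional to
\[
\exp\Big(-L\prod_{i=1}^q(y-y_i)^2\Big).
\]
Take $L=\lceil\log(nM/\tau)\rceil$ for the alternatives and the next integer for the nulls, so that the two parameter sets are disjoint. This has the form \eqref{eq:expfam} with $d=2q$ and with integer parameters of $O(\log M)$ bits. The product vanishes on the letters of $\mathbf y$ and is at least $1$ elsewhere. So the law of the sample changes by at most $nMe^{-L}\le\tau$ in total variation.

For a new rule $\delta$, let $\delta^{\mathrm{sym}}$ be its average over all orderings of its arguments, and put
\[
V(\mathbf y)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\delta^{\mathrm{sym}}(\mathbf y_S).
\]
Uniform sampling from a word repeats an index with probability at most $n^2/q\le\tau$. In both versions of the model, therefore,
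\begin{equation}\label{eq:ustat}
|p(\mathbf y;\delta)-V(\mathbf y)|\le2\tau .
\end{equation}

\emph{Step 3: from old rules to new rules.} Let $\delta_0$ be a feasible old rule. If the observed letters have distinct indices, apply $\delta_0$ to their color. Otherwise accept the null. Then $V(\mathbf y)$ is the average of $\delta_0$ over the colors of $\mathbf y$.

By \eqref{eq:ustat}, this rule has false-alarm probability at most $\alpha+3\tau$. Its power at an alternative of color $z$ is within $2\tau$ of $\delta_0(z)$. Rescaling as in Remark \ref{rem:round} gives a feasible rule whose profile is within $2\tau+3\tau/\alpha$ of $\pi_{\delta_0}$.

\emph{Step 4: from new rules to old rules.} Let $\delta$ be a feasible new rule. For each $z\in Z$, let $\delta_0(z)$ be the mean of $V$ over the words whose colors all equal $z$.

Draw a uniform coloring with frequencies $\tilde f$, and then a uniform word with that coloring. Each $\chi(S)$ has law $\tilde f$. By \eqref{eq:secret}, the mean of $V$ is $\sum_z\tilde f(z)\delta_0(z)$. All these words belong to the null, so this mean is at most $\alpha+2\tau$. Thus $\delta_0$ has false-alarm probability at most $\alpha+3\tau$.

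It remains to show that $V$ is concentrated among the words of constant color $z$. Partition $\{1,\dots,q\}$ into $b=q/n$ sets $S_1,\dots,S_b\in\mathcal S$, and put $F_r=\delta^{\mathrm{sym}}(\mathbf y_{S_r})$. The $F_r$ are functions of the independent share vectors, and each share vector enters at most $n$ of them.

We now use the variance argument of \cite{MB}. Write the orthogonal Hoeffding decomposition $F_r=\sum_{\mathcal A\subset\mathcal S}F_r^{\mathcal A}$. For each non-empty $\mathcal A$, at most $n$ of the terms $F_r^{\mathcal A}$ are nonzero. By the Cauchy--Schwarz inequality,
\[
\Var\Big(\sum_rF_r\Big)=\sum_{\mathcal A\ne\emptyset}\Exp\Big(\sum_rF_r^{\mathcal A}\Big)^2\le n\sum_r\Var(F_r)\le nb .
\]
So $b^{-1}\sum_rF_r$ has standard deviation at most $n/\sqrt q\le\tau$. The same bound holds for $V$, which is the average of these variables over all partitions.

Together with \eqref{eq:ustat}, this gives $\Exp|p(\mathbf y;\delta)-\delta_0(z)|\le3\tau$ under the prior. After rescaling $\delta_0$, the two profiles are within $3\tau+3\tau/\alpha\le6\tau/\alpha$.
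\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
We may assume $\epsilon\le1$. Apply Lemma \ref{lem:one} with $\epsilon/2$, and then Lemma \ref{lem:lift} with $\tau=\alpha\epsilon/12$. The claim follows from $D\le W$ and the triangle inequality for $D$.
\end{proof}

\section{Proofs of Theorem \ref{thm:curve} and Corollaries \ref{cor:dichotomy} and \ref{cor:ratio}}\label{app:cor}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Choose $\mu\preceq\nu$ with $G(\nu)\ge c$ and $G_\alpha(\mu)=\Gamma(c)$. Apply Theorem \ref{thm:profile} with an accuracy $\epsilon'$ such that $w(\epsilon')\le\epsilon$. By \eqref{eq:modulus}, case (Y) gives $\OPT\ge c-\epsilon$, and case (N) gives $\OPT\le\Gamma(c)+\epsilon$. This proves i).

For ii), choose $c'\in(c,G(\be_1)]$ with $\Gamma(c')\le\Gamma(c)+\epsilon/4$. Apply i) at $c'$ with accuracy $\min\{c'-c,\epsilon/4\}$. It is then $\cNP$-hard to distinguish $\OPT\ge c$ from $\OPT\le\Gamma(c)+\epsilon/2$. An algorithm as in ii) would separate these cases, since the level and the value of its output can be checked to any fixed accuracy (Remark \ref{rem:round}).
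\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
If $\widehat G\le G_\alpha$, then $\Gamma(c)\ge c$, and Theorem \ref{thm:alg} gives an approximation scheme. If $c:=\widehat G(\mu)>G_\alpha(\mu)$ for some $\mu$, then $\Gamma(c)<c$, and Theorem \ref{thm:curve} i) excludes one. This proves i).

Since $D(\mu^{(s)},\mu)\le\alpha$, we have $G\le G_\alpha\le G+w(\alpha)$. So the condition in i) holds at all levels exactly when $\widehat G\le G$. This is risk aversion, which proves ii).

For iii), a concave $g$ gives a risk-averse criterion by Jensen's inequality. If $g$ is not concave, there is $t\in(0,1)$ such that $\be_t$ has a mean-preserving spread of larger value. If $t\ge\alpha$, then $G_\alpha(\be_t)=g(t)<\widehat G(\be_t)$.

If $t<\alpha$, choose $t'\in(\alpha,1)$ and put $\mu=\lambda\be_t+(1-\lambda)\be_{t'}$. On $[t,t']$ we have $0<c_1\le g'\le c_2$ for some constants. Hence
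\[
\frac{d}{ds}G(\mu^{(s)})\le\lambda(\alpha-t)c_2-(1-\lambda)(t'-\alpha)c_1<0
\]
for small $\lambda>0$. Then $G_\alpha(\mu)=G(\mu)<\widehat G(\mu)$. In both cases the condition in i) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
Jensen's inequality gives $\widehat G(\mu)\le\int\hat g\,d\mu$. The function $\hat g$ is affine on each component of $\{g<\hat g\}$ and equals $g$ at its endpoints. Splitting every point of a component between these endpoints, while preserving the mean, gives equality.

It follows that $\Gamma(c)\ge\rho c$ for $c>0$. Since $\OPT\ge g(\alpha)>0$, Theorem \ref{thm:alg} gives every ratio below $\rho$. If $r>\rho$, some $\mu$ has $G_\alpha(\mu)<r\widehat G(\mu)$. Then $\Gamma(c)<rc$ at $c=\widehat G(\mu)$, and Theorem \ref{thm:curve} i) excludes the ratio $r$.

For i), the choice $s=0$ shows that $\rho\ge g(t^*)/\hat g(t^*)$. The choice $\mu=\be_{t^*}$ gives the reverse inequality.

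For ii), we have $\hat g(t)=t$. If $\mu$ has mean at least $c$, then Jensen's inequality and the choices $s=0,1$ give $G_\alpha(\mu)\ge g(\max\{c,\alpha\})$. Equality holds for the point mass at $\max\{c,\alpha\}$. Since $g(t)\le t$, the maximum average power is at least $\max\{\OPT,\alpha\}$. By Jensen's inequality, a rule attaining it has value at least $\Gamma(\OPT)$. Finally, $\rho=\inf_{0<c\le1}\Gamma(c)/c$, which equals $\alpha^{\kappa-1}$ for $g(t)=t^\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

Part i) uses exhaustive sampling, as in \cite{AKK}. Draw $Y_1,\dots,Y_m$ independently from $\bar f$. For each $b\in\{0,1\}^m$, put
\[
\hat p_b(\theta)=\frac1m\sum_{i=1}^mb_i\frac{f_\theta(Y_i)}{\bar f(Y_i)} .
\]
Use linear programming to find the feasible rule whose power function is closest to $\hat p_b$ in $L^1(\Lambda_1)$. Evaluate these $2^m$ rules to within $\epsilon/4$ and return the best.

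Let $\delta^*$ be optimal. Given the $Y_i$, draw the $b_i$ independently with means $\delta^*(Y_i)$. Then $\hat p_b(\theta)$ is unbiased for $p(\theta;\delta^*)$ on the support of $\Lambda_1$, and its expected $L^1(\Lambda_1)$ error is at most $\sqrt{K/m}$. By Markov's inequality, with probability at least $3/4$ some $b$ has error at most $4\sqrt{K/m}$. The profile of the corresponding rule is within $8\sqrt{K/m}$ of $\pi_{\delta^*}$. Taking $m$ to be a large constant multiple of $K$ proves i).

For ii), use Lemma \ref{lem:one} in the proof of Theorem \ref{thm:curve} i). The resulting models have polynomial size and satisfy $K\le|\Theta_1|\le N^{1+o(1)}$. The proposed algorithm would thus solve 3SAT in time $2^{o(N)}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:simple}}\label{app:simple}

\begin{proof}[Proof of part i)]
In 1-in-3 SAT, a clause consists of three literals on distinct variables, and it is satisfied when exactly one of them is true. The PCP theorem \cite{ALMSS} and the local reduction in \cite{Schaefer} give a constant $\eta>0$ with the following property. It is $\cNP$-hard to distinguish satisfiable instances from those in which every assignment fails a fraction $\eta$ of the clauses.

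Let $\kappa=\min\{a-a_0,(1-a)/4\}$. The alphabet consists of all literals and two further letters $\top$ and $\bot$. Each clause has ten alternatives.
\begin{itemize}
\item For each of the six literals $x$ on its variables, one alternative puts mass $a$ on $\top$ and mass $1-a$ on $x$.
\item Let $S$ be the clause itself or one of its three pairs of complementary literals. For each such $S$, one alternative puts mass $a-\kappa$ on $\top$, mass $\kappa$ on each member of $S$, and the rest on $\bot$.
\end{itemize}
The prior chooses a clause uniformly. It gives the two groups total weights $1-\lambda$ and $\lambda$, divided equally within each group. As before, $\bar f$ is the prior mixture of the alternatives.

Put $B=(1-\lambda)(1-a)/2+\lambda\kappa$. The null $f_0$ puts mass $\alpha\bar f(x)/B$ on each literal $x$, no mass on $\top$, and the rest on $\bot$. The total mass of $\bar f$ on the literals is $(1-\lambda)(1-a)+9\lambda\kappa/4$. Hence $f_0(\bot)\to1-2\alpha>0$ as $\lambda\to0$. Fix a constant $\lambda\in(0,1)$ with $f_0(\bot)\ge2\alpha\lambda/B$.

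Because $g$ is nondecreasing and $f_0(\top)=0$, we need only consider rules with $\delta(\top)=1$. Feasibility implies
\[
\sum_x\bar f(x)\delta(x)+2\lambda\delta(\bot)\le B ,
\]
where the sum is over the literals. Since $\bar f(\top)=a-\lambda\kappa$ and $\bar f(\bot)\le\lambda$, the average power is at most $a-\lambda\kappa+B-\lambda\delta(\bot)$. Let $\beta>0$ be the slope of $\ell$, and let $c=\ell(a-\lambda\kappa+B)$. Then
\begin{equation}\label{eq:penalty}
G(\pi_\delta)\le c-\beta\lambda\,\delta(\bot)-\int(\ell-g)\,d\pi_\delta .
\end{equation}

Given a satisfying assignment, reject exactly on $\top$ and the true literals. This rule has $\sum_x\bar f(x)\delta(x)=B$, so it is feasible. All its powers lie in $\{a,1\}$, and its value is $c$.

Conversely, suppose that a feasible rule has value at least $c-\epsilon$. The following estimates are uniform over instances as $\epsilon\to0$. By \eqref{eq:penalty}, $\delta(\bot)=O(\epsilon)$. By Markov's inequality, all but a fraction $O(\sqrt\epsilon)$ of the clauses have $\ell-g\le\sqrt\epsilon$ at the powers of all ten of their alternatives.

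Fix such a clause. The powers in the first group are $a+(1-a)\delta(x)\in[a,1]$, so each $\delta(x)$ is within $o(1)$ of $0$ or $1$. The powers in the second group are
\[
a+\kappa\Big(\sum_{x\in S}\delta(x)-1\Big)+O(\epsilon).
\]
They lie in $[a_0,1]$ and are bounded away from $1$, so they equal $a+o(1)$. Thus $\sum_{x\in S}\delta(x)=1+o(1)$ for all four sets $S$.

Now set a variable to true when its positive literal $x$ has $\delta(x)>1/2$. For small $\epsilon$, this satisfies every such clause, and hence more than a fraction $1-\eta$ of all clauses. It is therefore $\cNP$-hard to distinguish $\OPT\ge c$ from $\OPT<c-\epsilon$. By Remark \ref{rem:round}, a positive gap remains after the probabilities are rounded to rational numbers.
\end{proof}

\begin{proof}[Proof of part ii)]
Let $f_0$ be the null, and let $m$ be the maximum average power. Then $\OPT\le m$. A rule attaining $m$ has value at least $m^2$, which suffices if $m\ge0.53$. Assume that $m<0.53$.

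For $x\in[-1,1]^{\bY}$, let $\Psi(x)$ be the variance of $\langle f_\theta,x\rangle$ under $\Lambda_1$. This is a positive semidefinite quadratic form. If $\delta^*$ is optimal, then $\Psi(2\delta^*-1)\ge4(\OPT-m^2)$. Nesterov's randomized algorithm \cite{Nesterov} maximizes such a form over the cube to within any factor below $2/\pi$. With probability at least $2/3$, it therefore finds $x$ with $\Psi(x)\ge2.4(\OPT-m^2)$.

The two rules $\frac12\pm\frac14(x-\langle f_0,x\rangle)$ take values in $[0,1]$ and have false-alarm probability $1/2$. One of them has average power at least $1/2$. Its value is at least
\[
\tfrac14+\tfrac1{16}\Psi(x)\ge\tfrac14+0.15(\OPT-m^2)\ge0.207+0.15\,\OPT\ge0.53\,\OPT ,
\]
where the last step uses $\OPT<0.53$.
\end{proof}

\end{document}
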